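# Minimax Error of Variable Selection via Generalized Bayesian Information Criterion at a Fixed Sample Size

Claude

*Autonomous unpublished manuscript*

This paper determines how far the small-sample performance of the generalized Bayesian information criterion (GBIC) with natural conjugate priors can be improved. We fix a normal linear regression with a full-rank $N\times K$ design, $3\le K<N$, and take all non-empty subsets of variables as candidates. The error standard deviation $\sigma$ is unknown, bounded below and unbounded above. Nonzero coefficients have magnitudes between $a\sigma$ and $A\sigma$, where $a\to\infty$, and the hyper-parameters may depend on the design, the candidate model, $a$ and $A$. We first find the exact exponent of the minimax probability of wrong selection when $a\ll A\ll a^2/\sqrt{\log a}$, and construct priors under which GBIC attains it. This probability decays faster than every power of $a$, which no penalized likelihood criterion achieves. We then prove that the advantage disappears when $A\ge a^2$. No natural conjugate prior then improves on the best penalized likelihood by more than a constant factor, and both miss the minimax rate by a power of $a$.

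**Keywords** Variable selection; Natural conjugate prior; Generalized Bayesian information criterion; Minimax lower bound.

**Mathematics Subject Classification** Primary 62J05; Secondary 62C20, 62F15.

**Running title** Minimax error of GBIC.

## 1 Introduction

Criteria for variable selection are usually justified by letting the sample size $N$ grow. The Bayesian information criterion (BIC, Schwarz, 1978) is obtained in this way, by dropping the terms of the log marginal likelihood that stay bounded. The generalized BIC (GBIC, Konishi et al., 2004) retains them. Kabe and Kanazawa (2014) derived GBIC for linear regression with natural conjugate priors and proved its consistency. In their simulations with $N=10,20,30$, it found the true model more often than BIC, and they attributed the gain to the retained terms.

A small sample can be studied analytically by fixing $N$ and letting the signal grow. In this limit BIC is inconsistent (Ding and Kay, 2011), and Stoica and Babu (2012) restored consistency through a closer treatment of the information determinant. Kallummil and Kalyani (2016) gave necessary and sufficient conditions for such consistency and compared the convergence rates of particular criteria.

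On the Bayesian side, the same limit leads to the information paradox (Liang et al., 2008). Mulder et al. (2021) showed how widespread it is among conjugate priors and how it depends on the prior degrees of freedom. The work closest to ours is Som et al. (2014, 2016). They showed that, under $g$-priors and their common mixtures, one sufficiently large coefficient causes moderate coefficients to be discarded. This conditional Lindley paradox is a limit statement for a given prior. It leaves open what the best prior achieves over a given range of coefficients.

Error bounds are also available in other settings. Wainwright (2009) and Fletcher et al. (2009) gave limits of support recovery at a given noise level in growing dimension, and the latter drew attention to the relative sizes of the nonzero coefficients. Baraud et al. (2009) studied penalties for estimation with unknown variance, and Rossell (2022) bounded the selection errors of specified priors. To our knowledge, neither the minimax selection error at fixed $N$ with unknown variance nor the least error attainable by conjugate priors has been determined.

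In this paper, we determine the rates of both in two regimes. Suppose that the design is fixed, the candidates are the non-empty subsets of $K\ge3$ variables, and the nonzero $|\beta_j|/\sigma$ lie in a known range $[a,A]$, with no upper bound on $\sigma$. Let $1/\rho^2$ be the largest diagonal element of $(X'X)^{-1}$, where the columns of $X$ have unit length, and put

$$\delta=\frac{\sqrt{\log a}}{a},\qquad H=\sum_{k=2}^{K}\frac1{N-k}. \tag{1.1}$$

As $a\to\infty$, the smallest worst-case error probabilities have the following orders.

| Class of rules | $a\ll A\ll a^2/\sqrt{\log a}$ | $A\ge a^2$ |
|---|---|---|
| All rules | $\exp\{-(1+o(1))\rho^2a^4/(2A^2)\}$ | $\delta^{N-K}$ |
| GBIC, all hyper-parameters | $\exp\{-(1+o(1))\rho^2a^4/(2A^2)\}$ | $\delta^{1/H}$ |
| Penalized likelihood, all non-random penalties | $\delta^{1/H}$ | $\delta^{1/H}$ |

Here $1/H<N-K$. Thus the value of the retained terms depends on whether the largest standardized coefficient can reach about the square of the smallest. The lower bound for GBIC covers arbitrary prior means, covariance matrices and gamma parameters, chosen separately for every model.

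Section 2 describes GBIC and reduces it to a comparison of quadratic forms. Section 3 proves the entries of the table. Section 4 shows that, for orthonormal designs in the first regime, priors of the form used by Kabe and Kanazawa (2014) lose exactly a factor $K-1$ in the exponent. Section 5 discusses the scope of the results.

## 2 Generalized Bayesian Information Criterion

Let

$$y=X\beta+\sigma\xi,\qquad \xi\sim\mathcal N(0,I_N). \tag{2.1}$$

The candidate models are the non-empty subsets $S$ of $\Omega=\{1,\dots,K\}$, and the true model is the support of $\beta$. We write $X_S$ for the matrix with columns $x_j$, $j\in S$, and $V_S$ for their span. The orthogonal projection on $V_S$ is $P_S$, and $\mathrm{RSS}_S=\|y-P_Sy\|^2$.

A model $S$ of size $k$ has the natural conjugate prior

$$\beta_S\mid\sigma^{-2}\sim\mathcal N(b_0,\sigma^2B_0),\qquad \sigma^{-2}\sim\mathcal G(\nu_0/2,\lambda_0/2),$$

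where $B_0$ is positive definite and $\nu_0,\lambda_0>0$. All four hyper-parameters may depend on $S$. Put $\nu_1=N+\nu_0$ and

$$\lambda_1=\lambda_0+(y-X_Sb_0)'(I_N+X_SB_0X_S')^{-1}(y-X_Sb_0).$$

The criterion (2.17) of Kabe and Kanazawa (2014) equals

$$\mathrm{GBIC}_S=\nu_1\log\lambda_1+\log|I_k+B_0X_S'X_S|-\nu_0\log\lambda_0+\log(k+\nu_1-2)+f(N,\nu_0), \tag{2.2}$$

where $f$ depends only on its arguments. Appendix A gives the calculation.

### 2.1 Worst-Case Probability of Wrong Selection

The following assumptions hold throughout.

**Assumption 2.1.** *The $N\times K$ matrix $X$ is fixed, has rank $K$ and has columns of unit length, and $3\le K<N$.*

**Assumption 2.2.** *For given $0<a\le A<\infty$, the parameters satisfy $\sigma\ge1$, $\beta\ne0$, and $a\le|\beta_j|/\sigma\le A$ whenever $\beta_j\ne0$.*

Any other positive lower bound on $\sigma$ amounts to a change of units. The *risk* of a rule is the supremum, over these parameters, of the probability that it fails to select the true model. A criterion succeeds only if the true model is its unique minimizer. We denote the infimum of the risk

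- by $R_*$ over all rules, possibly randomized;
- by $R_{\rm G}$ over GBIC with all non-random hyper-parameters;
- by $R_{\rm P}$ over all criteria $N\log\mathrm{RSS}_S+\mathrm{pen}(S)$ with non-random penalties.

The last class contains AIC, corrected AIC and BIC. Every rule may depend on $X$, $a$ and $A$.

We write $\theta=\beta/\sigma$ and $M=a^2/A$. The number $\rho=\{\max_j[(X'X)^{-1}]_{jj}\}^{-1/2}$ is the least distance from a column of $X$ to the span of the others. Hence

$$\|Xb\|\ge\rho\max_j|b_j|\qquad(b\in\mathbb R^K). \tag{2.3}$$

The letters $c,C$ denote positive constants that depend only on $X$ and may change from line to line. The symbol $\asymp$ denotes equality up to such constants.

### 2.2 Reduction to Quadratic Criteria

A *quadratic criterion* minimizes over $S$ a score

$$Q_S(y)=w_S\,y'(I_N+X_SB_SX_S')^{-1}y=w_S\min_b\{\|y-X_Sb\|^2+b'B_S^{-1}b\}, \tag{2.4}$$

where $w_S>0$ and $B_S$ is positive definite. Such a score satisfies

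$$Q_S(y)=Q_S(P_Sy)+w_S\,\mathrm{RSS}_S. \tag{2.5}$$

The selection is scale invariant, so we may take $\sigma=1$ when computing its risk.

**Lemma 2.1.** (i) *Every quadratic criterion has risk at least $R_{\rm G}$.* (ii) *If a GBIC has risk $\epsilon<1/2$, some quadratic criterion has risk at most $\epsilon$.*

*Proof.* (i) For $\omega>0$, give a model $S$ of size $k$ the hyper-parameters $b_0=0$, $B_0=B_S$, $\nu_0=1$ and

$$\lambda_{0S}=\omega\,|I_k+B_SX_S'X_S|\,(k+N-1)\,w_S^{-(N+1)}.$$

By (2.2), GBIC then minimizes $w_S\lambda_{0S}+Q_S(y)$. Since $\sigma\ge1$, an error under the true model $T$ implies

$$\min_{S\ne T}(Q_S-Q_T)(y/\sigma)\le w_T\lambda_{0T}.$$

As $\omega\downarrow0$, these sets decrease to the error set of the quadratic criterion. The densities of $y/\sigma$ have a common integrable majorant because $A<\infty$. The probabilities therefore converge uniformly.

(ii) Fix $\theta$ and $\xi$ and let $\sigma\to\infty$. Almost surely, $\mathrm{GBIC}_S=(N+\nu_{0S})\log\sigma^2+O(1)$. If $\nu_{0T}>\nu_{0S}$ for some $S$, then $T$ is eventually rejected and the risk is one. Hence all $\nu_{0S}$ are equal. GBIC thus minimizes $w_S\lambda_{1S}$ for some weights $w_S>0$, and this is a score (2.4) plus an affine function of $y$.

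Suppose that $Q_S\equiv Q_T$ for some $S\ne T$. Then $\phi=w_T\lambda_{1T}-w_S\lambda_{1S}$ is affine. Under a parameter with support $S$, each of $\phi(y)>0$ and $\phi(-y)>0$ has probability above $1/2$, because $-\beta$ is also allowed. Hence $\phi(0)>0$. Exchanging $S$ and $T$ gives $\phi(0)<0$, a contradiction.

Ties among the $Q_S$ therefore have probability zero. For each $\theta$, the error probability of GBIC converges to that of the quadratic criterion as $\sigma\to\infty$. □

Penalized likelihood minimizes $u_S\mathrm{RSS}_S$ for some $u_S>0$. The choice $B_S=u_S(X_S'X_S)^{-1}$, $w_S=1+u_S$ gives $Q_S=\|y\|^2+u_S\mathrm{RSS}_S$. Consequently,

$$R_*\le R_{\rm G}\le R_{\rm P}. \tag{2.6}$$

This representation of a likelihood ratio rule by proper priors is in the spirit of Kiefer and Schwartz (1965).

## 3 Minimax Error of GBIC in (2.2)

The role of $M$ is easy to describe. If the largest coefficient has magnitude $B$, then $\sigma\le B/a$, while every nonzero coefficient has magnitude at least $Ba/A$. The ratio of these bounds is $M$. When $M$ is large, the size of the coefficients thus separates signal from noise without any estimate of $\sigma$. The first theorem shows that the prior term in $\lambda_1$ can use this information optimally.

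**Theorem 3.1.** *Under Assumptions 2.1 and 2.2, let $a\to\infty$, $A/a\to\infty$ and $A=o(a^2/\sqrt{\log a})$. Then*

$$\log R_*\sim\log R_{\rm G}\sim-\frac{\rho^2a^4}{2A^2}.$$

*Proof.* The conditions say that $M=o(a)$ and $\log a=o(M^2)$.

(i) *Lower bound for all rules.* Choose $j$ so that, with $S=\Omega\setminus\{j\}$, we have $x_j=X_Sq+\rho v$ for a unit vector $v\perp V_S$. Writing $\mathbf 1$ for a vector of ones, consider the parameters

$$\beta_S=A\mathbf 1+aq,\quad\beta_j=0,\quad\sigma=\sigma_0:=A/a-\max_i|q_i|$$

and

$$\beta_S=A\mathbf 1,\quad\beta_j=a,\quad\sigma=1.$$

For large $a$ both satisfy Assumption 2.2. Their supports differ, and their mean vectors differ by $a\rho v$. On the unit ball around the second mean, both densities are at least

$$c\,\sigma_0^{-N}\exp\{-(a\rho+1)^2/(2\sigma_0^2)\}.$$

The two error probabilities of any rule sum to at least the integral of the smaller density. Since $\sigma_0\sim A/a\le a$, we obtain

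$$\log R_*\ge-(1+o(1))\rho^2M^2/2-O(\log a).$$

(ii) *Construction of the prior.* Fix $t\in(0,1/3)$ and put

$$s=(\rho a/A)^2,\qquad w_k=kt^k,\qquad \gamma_k=(1-t)(1-t^k).$$

For a model of size $k$, use

$$Q_S(y)=\min_b\{w_k\|y-X_Sb\|^2+\gamma_ks\|b\|^2\},\qquad\text{that is,}\quad B_S=\frac{w_k}{\gamma_ks}I_k. \tag{3.1}$$

We show that, for large $a$, this criterion is correct whenever

$$\|\xi\|^2\le(1-3t)sa^2=(1-3t)\rho^2M^2. \tag{3.2}$$

Note that $s\to0$ and that $\|\xi\|=o(a)$ on (3.2). All remainders below are uniform in $\theta$ and in such $\xi$.

Let the true model $T$ have size $m$, and let $S\ne T$ have size $k$. Extend the minimizer $b$ in (3.1) by zeros, and put $D=\|X(\theta-b)\|$. Then

$$\|y-Xb\|\ge(D-\|\xi\|)_+,\qquad \|b\|^2\ge\|\theta\|^2-C\|\theta\|D.$$

Inserting $\theta$ in the minimum that defines $Q_T$ gives $Q_T\le w_m\|\xi\|^2+\gamma_ms\|\theta\|^2$. Therefore

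$$Q_S-Q_T\ge w_k(D-\|\xi\|)_+^2-Cs\|\theta\|D+(\gamma_k-\gamma_m)s\|\theta\|^2-w_m\|\xi\|^2. \tag{3.3}$$

*Case $k>m$.* Completing the square shows that the first two terms of (3.3) sum to at least

$$-Cs\|\theta\|\|\xi\|-Cs^2\|\theta\|^2/w_k=-o(s\|\theta\|^2).$$

We have $\gamma_k-\gamma_m\ge(1-t)^2t^m$. Also $\|\theta\|^2\ge ma^2$, so (3.2) gives $w_m\|\xi\|^2\le(1-3t)t^ms\|\theta\|^2$. Since $(1-t)^2>1-3t$, the right side of (3.3) is positive for large $a$.

*Case $k\le m$.* The model $S$ omits a true variable, so (2.3) gives

$$D\ge\rho\max_{j\notin S}|\theta_j|\ge\rho a.$$

Hence $\|\xi\|=o(D)$, $s\|\theta\|=O(M)=o(D)$ and $\|\theta\|^2\le kA^2+KD^2/\rho^2$. As $0\le\gamma_m-\gamma_k\le(1-t)t^k$, it follows that

$$(\gamma_m-\gamma_k)s\|\theta\|^2\le(1-t)w_k\rho^2a^2+o(D^2)\le\{(1-t)w_k+o(1)\}D^2.$$

The right side of (3.3) is at least $\{tw_k-o(1)\}D^2>0$.

By Lemma 2.1(i),

$$R_{\rm G}\le\Pr\{\chi^2_N>(1-3t)\rho^2M^2\}=\exp\{-(1-3t+o(1))\rho^2M^2/2\}.$$

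Letting $t\downarrow0$ and using (2.6) completes the proof. □

The second theorem shows that the restriction on $A$ in Theorem 3.1 has the correct order.

**Theorem 3.2.** *Under Assumptions 2.1 and 2.2, with $\delta$ and $H$ as in (1.1), the following hold for all sufficiently large $a$, uniformly in $A$.*

(i) *For every $A\ge a$, $R_{\rm P}\asymp\delta^{1/H}$.*

(ii) *If $A\ge a^2/\sqrt{\log a}$, then*

$$c\,\delta^{1/H}\exp(-Ca^4/A^2)\le R_{\rm G}\le C\delta^{1/H}.$$

*In particular, $R_{\rm G}\asymp\delta^{1/H}$ if $A\ge a^2$, and $R_{\rm G}=a^{-1/H+o(1)}$ if $A\sqrt{\log a}/a^2\to\infty$.*

(iii) *For every $A\ge a$, $R_*\le C\delta^{N-K}$. If $A\ge a^2$, then $R_*\asymp\delta^{N-K}$.*

*Proof.* We use three elementary facts. First, if $S$ contains the true model $T$ and $S\subsetneq S'$, then $\mathrm{RSS}_{S'}/\mathrm{RSS}_S$ has a beta distribution, and

$$\Pr\{\mathrm{RSS}_{S'}/\mathrm{RSS}_S\le x\}\asymp x^{(N-|S'|)/2}\qquad(0<x\le1). \tag{3.4}$$

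Second, the event $E_0=\{\|\xi\|^2\le4N\log a\}$ fails with probability at most $2^{N/2}a^{-N}$. On $E_0$, with $\sigma=1$, (2.3) gives

$$\mathrm{RSS}_T\le4N\log a,\qquad \mathrm{RSS}_S\ge\rho^2a^2/4\quad(S\not\supseteq T). \tag{3.5}$$

Third, the event

$$E_1=\{\|P_\Omega\xi\|\le1,\ \|\xi-P_\Omega\xi\|^2\ge H^{-1}\log a\}$$

has probability $a^{-1/(2H)+o(1)}$, which is of larger order than $\delta^{1/H}$.

(i) *Penalized likelihood.* Put $p=(C_1\delta)^{1/H}$, $u_1=1$ and $u_k=u_{k-1}p^{-2/(N-k)}$, so that $u_K=(C_1\delta)^{-2}$. Minimize $u_{|S|}\mathrm{RSS}_S$. For a large constant $C_1$, (3.5) excludes every $S\not\supseteq T$ on $E_0$. If a strict superset of $T$ scores no more than $T$, then some step of a chain from $T$ to that superset does not increase the score. By (3.4), this has probability at most $Cp$. Thus $R_{\rm P}\le C\delta^{1/H}$.

Conversely, suppose that some weights give risk at most $p=c_0\delta^{1/H}$, and let $u_k$ be the weight of $\{1,\dots,k\}$. By (3.4), $u_{k-1}/u_k\le Cp^{2/(N-k)}$. Hence $u_1/u_K\le Cc_0^{2H}\delta^2$. For $\theta=a\mathbf 1$, we have $\mathrm{RSS}_{\{1\}}/\mathrm{RSS}_\Omega\le C\delta^{-2}$ on $E_1$. If $c_0$ is small, $\{1\}$ therefore beats the true model throughout $E_1$. This contradicts the bound on the risk.

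(ii) *GBIC.* The upper bound follows from (i) and (2.6). For the lower bound we may assume $A\le a^2$, since the risk is nondecreasing in $A$. Fix $c_0\in(0,1)$ and put

$$p=c_0\delta^{1/H},\qquad \eta_k=p^{2/(N-k)},\qquad \epsilon=p\exp(-C_0M^2), \tag{3.6}$$

with $C_0$ from Lemma B.1. By Lemma 2.1(ii), it suffices to show that no quadratic criterion has risk at most $\epsilon$ when $c_0$ is small. Suppose that one does. The constants $C$ below do not depend on $c_0$.

Call a pair of candidates $S\subset T$ with $|T|=|S|+1=k$ an *edge of level $k$*. Write $F_{S,T}=Q_T-Q_S$ and $\Delta_{S,T}=w_T-w_S$. Lemma B.1 states that every edge has $\Delta_{S,T}>0$ and that, for unit vectors $x$,

$$|F_{S,T}(x)|\le C\eta_k\Delta_{S,T}\quad(x\in V_T),\qquad |F_{S,T}(x)|\le C\delta^2\eta_k\Delta_{S,T}\quad(x\in V_S). \tag{3.7}$$

Let $\Delta_k$ be the largest $\Delta_{S,T}$ at level $k$. For $2\le k<K$, take an edge $(S,T)$ attaining it and an index $l\notin T$. Evaluate the identity

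$$F_{S,T}=F_{S,S\cup\{l\}}+F_{S\cup\{l\},T\cup\{l\}}-F_{T,T\cup\{l\}}$$

at $x_l$. By (2.5) and (3.7), the left side equals

$$F_{S,T}(P_Tx_l)+\Delta_k\|x_l-P_Tx_l\|^2\ge(\rho^2-C\eta_k)\Delta_k.$$

By (3.7), the right side is at most $C\eta_k\Delta_k+C\eta_{k+1}\Delta_{k+1}$. Since $\eta_k\to0$, we obtain $\Delta_k\le C\eta_{k+1}\Delta_{k+1}$. Thus $\Delta_k\le\Delta_K$ for all $k$, and

$$\eta_2\Delta_2\le C\eta_2\cdots\eta_K\Delta_K=Cc_0^{2H}\delta^2\Delta_K. \tag{3.8}$$

Choose an index $i$ in the smaller model of an edge attaining $\Delta_K$, and put $F=Q_\Omega-Q_{\{i\}}$. The weights increase along every edge, so $w_\Omega-w_{\{i\}}\ge\Delta_K$. Each edge form has operator norm at most $\Delta_K$, by (2.5) and (3.7). Hence

$$F(\xi)\ge\Delta_K(H^{-1}\log a-K)\qquad(\xi\in E_1). \tag{3.9}$$

For each $j$, expand $F(x_j)$ along a chain of edges from $\{i\}$ to $\Omega$ whose model of size two contains $j$. Apply the first bound in (3.7), together with (3.8), to the first edge. Apply the second bound in (3.7) to the remaining edges. This gives

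$$a^2\sum_{j=1}^K|F(x_j)|\le\{Cc_0^{2H}+o(1)\}\Delta_K\log a. \tag{3.10}$$

Since $\Pr(E_1)>2^K\epsilon$, there is a $\xi\in E_1$ for which the criterion selects $\Omega$ at all $2^K$ points $a\sum_j\pm x_j+\xi$. The form $F$ is negative at these points. Averaging over the signs gives

$$a^2\sum_{j=1}^KF(x_j)+F(\xi)<0.$$

This contradicts (3.9) and (3.10) when $c_0$ is small and $a$ is large.

(iii) *All rules.* Use the criterion $\mathrm{RSS}_S+\tau|S|\,\mathrm{RSS}_\Omega$, of the type of Mallows (1973), with $\tau=c_1\delta^{-2}$. For a small constant $c_1$, (3.5) excludes every $S\not\supseteq T$ on $E_0$. An error in favor of a superset requires $\mathrm{RSS}_\Omega/\mathrm{RSS}_T\le1/(1+\tau)$. By (3.4), the risk is at most $C\delta^{N-K}$.

Now let $A\ge a^2$. Let $p_0$ be the density of $y$ for $\beta=(a^2,0,\dots,0)'$ and $\sigma=a$. Let $p_1$ be its density when $\sigma=1$ and $\beta$ is uniform on the box $[a^2-a,a^2]\times[a,2a]^{K-1}$. The true models are $\{1\}$ and $\Omega$, respectively.

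Consider the set of $y$ for which the full least squares estimate lies in the box and $\mathrm{RSS}_\Omega\le\log a$. Its volume is at least $ca^K(\log a)^{(N-K)/2}$. On this set $p_0\ge ca^{-N}$ and $p_1\ge ca^{-K-1/2}\ge ca^{-N}$. Hence

$$2R_*\ge\int\min(p_0,p_1)\ge c\delta^{N-K}.\qquad\square$$

## 4 Common Hyper-Parameters

The simulations of Kabe and Kanazawa (2014) use $b_0=0$ and $B_0=\kappa I_k$, with the same $(\kappa,\nu_0,\lambda_0)$ in every model. Let $R_{\rm C}$ be the infimum of the risk over this family.

**Theorem 4.1.** *Under the conditions of Theorem 3.1, if $X'X=I_K$, then*

$$\log R_{\rm C}\sim-\frac{a^4}{2(K-1)A^2}\sim\frac{\log R_*}{K-1}.$$

*Proof.* Let $\lambda_0\downarrow0$ for the upper bound and $\sigma\to\infty$ for the lower bound, as in Lemma 2.1. By (2.2), it suffices to consider

$$Q_S=w_k(\|y\|^2+\kappa\,\mathrm{RSS}_S),\qquad w_k=\{(1+\kappa)^k(k+\nu_1-2)\}^{1/\nu_1},\qquad k=|S|.$$

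For $|T|=m$, put $d_{k,m}=(w_m/w_k-1)/\kappa$. Then

$$Q_T<Q_S\iff \mathrm{RSS}_S-\mathrm{RSS}_T>d_{k,m}(\|y\|^2+\kappa\,\mathrm{RSS}_T). \tag{4.1}$$

(i) *Upper bound.* Fix $t\in(0,1)$ and take

$$d=\frac{(1-t)a^2}{(K-1)A^2},\qquad\kappa=1,\qquad\nu_1=\frac{\log2}{d}.$$

Then $d_{k,m}=(1+o(1))(m-k)d$. Let $T$ be true, let $S\ne T$, and suppose that $\|\xi\|^2\le(1-t)da^2$.

If $k>m$, the left side of the inequality in (4.1) is at least $-(1-t)da^2$. The right side is at most $-(1-o(1))da^2$.

If $k\le m$, then $k\le K-1$ and $D^2:=\sum_{j\notin S}\theta_j^2\ge\max(1,m-k)a^2$. The left side is $(1+o(1))D^2$. The right side is at most

$$(1+o(1))(m-k)d\,(kA^2+D^2)\le(1-t+o(1))D^2.$$

In both cases $Q_T<Q_S$. The risk is therefore at most $\Pr\{\chi_N^2>(1-t)^2M^2/(K-1)\}$.

(ii) *Lower bound.* Take any sequence of hyper-parameters with risk below $1/2$. For $1\le k<K$, let $\theta$ have $k$ entries equal to $A$ and the rest equal to $a$. Choose $c,C$ so that $\{\|\xi\|\le C,\ \mathrm{RSS}_\Omega\ge c\}$ has probability above $1/2$. Somewhere on this event, $\Omega$ beats the model formed by the $k$ large coefficients. Hence (4.1) gives

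$$d_{k,K}(kA^2+c\kappa)\le(1+o(1))(K-k)a^2. \tag{4.2}$$

In particular, $\kappa d_{1,2}\le\kappa d_{1,K}\le Ca^2$. We claim that also

$$d_{1,2}\le(1+o(1))\frac{a^2}{(K-1)A^2}. \tag{4.3}$$

By passing to subsequences, we may assume that $\nu_1$ diverges or stays bounded.

If $\nu_1\to\infty$, the numbers $l_k=\log(w_{k+1}/w_k)$ satisfy $l_1\ge l_{K-1}$, $l_1/l_{K-1}\to1$ and $l_1-l_{K-1}\to0$. Thus

$$d_{1,2}/d_{K-1,K}\le(l_1/l_{K-1})e^{l_1-l_{K-1}}\to1,$$

and (4.2) with $k=K-1$ gives (4.3).

If $\nu_1$ is bounded, then $w_K/w_1-1$ is bounded away from zero, and (4.2) with $k=1$ forces $\kappa\to\infty$. Since $K\ge3$, we get $d_{1,2}/d_{1,K}\le w_2/w_K\to0$. Now (4.2) with $k=1$ gives (4.3).

Finally, let $\theta=(a,0,\dots,0)'$, fix $t>0$, and consider the event

$$|x_1'\xi|\le1,\qquad 0\le x_2'\xi-\frac{(1+t)M}{\sqrt{K-1}}\le1,\qquad \mathrm{RSS}_{\{1,2\}}\le a^{-2}.$$

On this event,

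$$d_{1,2}(\|y\|^2+\kappa\,\mathrm{RSS}_{\{1,2\}})\le(1+o(1))\frac{M^2}{K-1}+C<(x_2'\xi)^2.$$

By (4.1), $\{1,2\}$ beats the true model. The event has log probability $-\{(1+t)^2+o(1)\}M^2/\{2(K-1)\}$. Letting $t\downarrow0$ in both parts completes the proof. □

## 5 Conclusion and Discussion

We have measured the value of the terms that GBIC retains and BIC discards, at a fixed sample size. When $a\ll A\ll a^2/\sqrt{\log a}$, they turn a polynomially small error into one with the minimax exponent, which no rule can improve. Hyper-parameters that vary with the model, as in (3.1), matter here. With three orthonormal regressors, the common specification of Section 4 attains only half of the exponent.

When $A\ge a^2$, no natural conjugate prior improves the order of the best penalized likelihood. For $K=3$ and $N=10,20,30$, the dimensions studied by Kabe and Kanazawa (2014), the best powers of $\delta$ for GBIC are about $3.73$, $8.74$ and $13.75$. The minimax powers are $7$, $17$ and $27$.

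This loss is not caused by the Laplace approximation. Minus twice the exact log marginal likelihood is (2.2) without the term $\log(k+\nu_1-2)$ and with another function $f$. The proof of Lemma 2.1 allows any constant to be added to each score. Theorems 3.1 and 3.2 therefore also hold for exact posterior selection under natural conjugate priors, with arbitrary positive model probabilities.

The results have several restrictions. The optimal hyper-parameters use $a$ and $A$, and the lower bounds specific to GBIC use the absence of an upper bound on $\sigma$. The empty model is excluded, as in the simulations of Kabe and Kanazawa (2014). If it is admitted, the proof of Theorem 3.2(iii), with $\beta=0$ and the box $[a,2a]^K$, gives $R_*\ge c\delta^{N-K}$ already for $A\ge2a$. We have not determined the exact exponents when $A/a$ stays bounded or when $A$ is of order $a^2/\sqrt{\log a}$.

## A Derivation of Eq. (2.2)

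Kabe and Kanazawa (2014) evaluate the likelihood $g$ and the prior density $\pi$ at the posterior mean $b_1$ of $\beta_S$ and at $\sigma^{-2}=\hat\tau:=(\nu_1-1)/\lambda_1$. After the terms in $\log N$ cancel, their criterion is

$$-2\log(g\pi)+(k-2)\log\hat\tau+\log|X_S'X_S+B_0^{-1}|+\log\frac{k+\nu_1-2}{2}-(k+1)\log(2\pi).$$

The standard identity

$$\lambda_1=\lambda_0+\|y-X_Sb_1\|^2+(b_1-b_0)'B_0^{-1}(b_1-b_0)$$

shows that, up to a function of $(N,\nu_0)$,

$$-2\log(g\pi)=k\log(2\pi)-(\nu_1+k-2)\log\hat\tau+\hat\tau\lambda_1+\log|B_0|-\nu_0\log\lambda_0.$$

The total coefficient of $\log\hat\tau$ is $-\nu_1$, and $\hat\tau\lambda_1=\nu_1-1$. This gives (2.2).

## B A Lemma on Adjacent Models

**Lemma B.1.** *There are constants $C_0,C$, depending only on $X$, with the following property. Fix $c_0\in(0,1)$ and use the notation (3.6). If $a$ is sufficiently large, $a^2/\sqrt{\log a}\le A\le a^2$, and a quadratic criterion has risk at most $\epsilon$, then every edge $(S,T)$ of level $k$ satisfies $\Delta_{S,T}>0$ and (3.7).*

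*Proof.* We have $M\ge1$ and $a/A=M/a\le\delta$. Since $K\ge3$, we also have $H(N-k)>1$, and hence $\delta^2=o(\eta_k)$.

Let $T=S\cup\{j\}$, $F=F_{S,T}$ and $\Delta=\Delta_{S,T}$. Write $x_j=P_Sx_j+rv$, where $v\perp V_S$ is a unit vector and $\rho\le r\le1$. For $u\in V_S$, $z\in\mathbb R$ and $e\perp V_T$, (2.5) gives

$$F(u+zv+e)=\alpha(u)+2z\ell(u)-Gz^2+\Delta\|e\|^2, \tag{B.1}$$

where $\alpha$ is a quadratic form, $\ell$ is linear and $G$ is a number. We use the same symbol for a quadratic form and its bilinear form. Let $J$ be the operator norm of $F$ restricted to $V_T$, and put $h=J+|\Delta|/a^2$.

(i) *Large coefficients.* For $b\in[1/2,1]^S$, let $u_b=X_Sb$. The mean $Au_b$ has true model $S$, and the means $Au_b\pm ax_j$ have true model $T$. For large $a$, $\Pr\{\|\xi\|\le1\}>6\epsilon$. So there is a $\xi$ in the unit ball for which the criterion is correct at $\mu+\xi$ and $\mu-\xi$ for all three means $\mu$. Averaging over $\pm\xi$ gives, for both signs,

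$$A^2\alpha(u_b)+F(\xi)>0>A^2\alpha(u_b)\pm2AaF(u_b,x_j)+a^2F(x_j)+F(\xi).$$

Since $|F(x_j)|\le h$ and $|F(\xi)|\le a^2h$, it follows that

$$F(x_j)<0,\qquad |F(u_b,x_j)|\le\frac{ha}{2A},\qquad |\alpha(u_b)|\le\frac{2ha^2}{A^2}.$$

In particular, $h>0$. The coefficients of a polynomial of degree at most two are bounded by a constant times its supremum on a fixed cube. Using $F(u_b,x_j)=\alpha(u_b,P_Sx_j)+r\ell(u_b)$, we obtain

$$\|\alpha\|\le Ch(a/A)^2,\qquad\|\ell\|\le Ch\,a/A. \tag{B.2}$$

Both bounds are $o(h)$. The inequality $F(x_j)<0$ thus implies $G\ge-o(h)$. Hence $J\le|G|+o(h)\le G+o(h)$, and for large $a$,

$$G\ge h/2-|\Delta|/a^2. \tag{B.3}$$

(ii) *Small coefficients.* Take $y=aX_S\mathbf 1+\xi$, so that $S$ is true, and write $\xi=u+zv+e$. For a constant $L\ge2$, consider the event

$$E=\{\|u\|\le1,\ LM\le z\le LM+1\}.$$

It is independent of $e$, and $\Pr(E)\ge c\exp(-2L^2M^2)$. On $E$, (B.1)–(B.3) give

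$$F(y)\le Ch(M^2+Mz)-hz^2/2+|\Delta|z^2/a^2+\Delta\|e\|^2.$$

Choose $L$, depending only on $X$, so large that $C(M^2+Mz)\le z^2/4$ on $E$ for every edge. Since $2\le z\le2LM$, we obtain

$$F(y)\le-h+4L^2\delta^2|\Delta|+\Delta\|e\|^2\qquad\text{on }E. \tag{B.4}$$

Set $C_0=2L^2$. The vector $e$ is standard normal in dimension $N-k$, so for any fixed $C_1$ and large $a$,

$$\Pr\bigl(E\cap\{\|e\|^2\le C_1\eta_k\}\bigr)\ge c\,C_1^{(N-k)/2}\epsilon.$$

Choose $C_1$ so that this exceeds $\epsilon$. The criterion is then correct at some point of this event, and there $F(y)>0$. By (B.4),

$$h\le(4L^2\delta^2+C_1\eta_k)|\Delta|\le C\eta_k|\Delta|. \tag{B.5}$$

The event $E\cap\{1\le\|e\|^2\le2\}$ also has probability above $\epsilon$. If $\Delta\le0$, (B.4) would make $F(y)$ negative throughout it. Hence $\Delta>0$.

Since $J\le h$, (B.5) gives the first bound in (3.7). The second follows from (B.2), (B.5) and $a/A\le\delta$. □
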